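\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Can One Generator Serve Every Decision?\\
Policy Learning for General Interventions via Retargeted Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retargeting refits a counterfactual generator at the interventions that a learned policy selects. Kim et al.\ (2026) proposed it to stop the worst-case density ratio from multiplying the generator's error in the regret. Their bound keeps a random transfer factor and a constant that is exponential in the inverse temperature $1/\beta$. We show that tilting toward any single member of the generator class can lose a factor nearly linear in the density ratio, and we remove this loss with committees.
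Suppose that each target law with density ratio at most $\rho$ is fitted to squared error $\epsilon$ by one of $N$ generators, which may depend on the law. From $n$ logged clusters we learn (1) one generator with error of order $\min_{j\ge1}\{\rho^{1/j}\epsilon+j\rho\log N/n\}$ under all these laws at once, and (2) a policy with KL-regularized regret of order $(\epsilon+\Gamma\rho\log N/n)/\beta$, plus the cost of estimating the logger, where $\Gamma=O(\log\log\rho)$. For $N\ge\rho^2$, the first rate is minimax up to constants. The second is minimax up to $\Gamma$ in the fast-rate regime.
\end{abstract}

\section{Introduction}
A counterfactual generator lets a decision-maker simulate interventions that the logs rarely contain. When interventions and outcomes are high-dimensional, the generator class is usually misspecified, and its best member depends on the law of interventions under which it is judged. Building on doubly robust generation \citep{luedtke}, \citet{kim} exploit this dependence in ADIGen-PO. Their method learns a pilot policy, refits the generator at a mixture $\pi_\lambda$ of the pilot and the logger, and tilts the logger toward the refitted generator. Their Theorem 3 states that
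\begin{equation}\label{eq:kim}
\Reg_\beta(\hat\pi)\le\frac{4C_MB^2}{\beta}\Big\|\frac{\hat\pi}{\pi_\lambda}\Big\|_\infty\mathcal G_n(\pi_\lambda)+2C_M\beta\,\mathcal P_n(\hat\pi),
\end{equation}
where $B$ bounds the utility, $\mathcal G_n$ is the generator's error, and $\mathcal P_n$ is the error in the logging policy. Three obstacles stand between \eqref{eq:kim} and a bound in which poor overlap does not amplify misspecification.

First, $C_M$ itself contains a density ratio. It comes from the inequality $(r-1)^2\le C_M(r-1-\log r)$, applied to the ratio $r$ of the optimal and learned policies. This forces $C_M\ge r$, and $r$ can approach $e^{4B/\beta}$. Fast offline rates without such a constant are known for well-specified models \citep{zhao24,zhao25,ji}. \citet{hong} allow misspecification in the online problem, provided one model is accurate at every point.

Second, retargeting is useful when no member of the class is accurate everywhere, and existing remedies for amplification give little in that case. Disagreement-based regression \citep{amortila} requires one predictor that is close to the truth in sup norm. Minimax regret optimization \citep{agarwal} also returns a single member. \citet{dong} let the accurate model depend on the policy, but they obtain an $n^{-1/2}$ rate over a finite policy class and need an auxiliary class of value functions.

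Third, retargeting has no minimax benchmark. Theorem 4 of \citet{kim} compares upper bounds with one another, and the lower bounds of \citet{zhao25} and \citet{ji} concern well-specified models.

We address these obstacles as follows.

\textbf{1. One Generator for All Target Laws.} We construct a committee of generators that is accurate under every capped target law simultaneously, including laws chosen after training (Theorem~\ref{thm:gen}). The bound has no transfer factor and no nuisance remainder.

\textbf{2. Regret without Amplification.} We retarget the committee at a shrinking set of laws. In the resulting regret bound, the approximation error is multiplied by neither $C_M$ nor any policy density ratio (Theorem~\ref{thm:main}).

\textbf{3. Lower Bounds.} We prove that the generator's rate is optimal up to constants, including a logarithmic cost that well-specified models do not pay, and that the regret is optimal up to $O(\log\log\rho)$ (Theorem~\ref{thm:lower}). No sharper analysis of ADIGen-PO can give our bound, because that method can lose a factor of order $\rho/\log\rho$ even with infinite data (Theorem~\ref{thm:single}).

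Several of our tools are borrowed. Passing from a model for each distribution to one small ensemble is the minimax view of boosting \citep{freund}, with medians used for regression by \citet{kegl}. Our voting rule is the metric median \citep{nemirovski,hsu}. The selection criterion and the Hellinger score come from rho-estimation \citep{bbs,bb}, and comparing two models where they disagree follows \citet{amortila}.

\section{Policy Learning under Capped Interventions}

\paragraph{Data.} The logs consist of $n$ independent copies of a cluster $(X,A,Y)$. Here $X$ holds the covariates and any environment label, $A\sim\pi_b(\cdot\mid X)$ is the joint intervention, and $Y$ is the joint outcome. There is no unmeasured confounding, so the law $p_0(\cdot\mid x,a)$ of $Y$ given $(X,A)=(x,a)$ is the counterfactual law. A known utility satisfies $|g|\le B$. For a generator $p$, write $\mu_p(x,a)=\int g\,dp(\cdot\mid x,a)$, and let $\mu_0=\mu_{p_0}$.

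We are given generators $\{p_\theta:\theta\in\Theta\}$ with $|\Theta|\le N$, where $N\ge2$; Corollary~\ref{cor:inf} treats infinite classes. These generators and $p_0$ have densities with respect to a common measure. As in \citet{kim}, we also have an estimate $q$ of the logger, fitted on separate data, with
\[
e^{-L}q\le\pi_b\le e^Lq.
\]
Policies and target laws are conditional densities, and $\|f\|_\nu^2=\E_X\int f^2\,\nu(a\mid X)\,da$. The constants $c,C$ and those hidden by $\lesssim$ are universal.

\paragraph{Objective.} Let $V(\pi)=\E_X\int\pi\mu_0\,da$. For a temperature $\beta>0$, define
\[
J_\beta(\pi)=V(\pi)-\beta\,\E_X\KL(\pi\|\pi_b),\qquad \Reg_\beta(\pi)=J_\beta(\pi_\beta^*)-J_\beta(\pi),
\]
where $\pi^*_\beta\propto\pi_be^{\mu_0/\beta}$ is the maximizer. We fix a cap $\rho\ge3$ and compete with
$\Pi_\rho=\{\pi:\pi\le\rho q\}$. This class contains $\pi_\beta^*$ once $\rho\ge\|\pi^*_\beta/q\|_\infty$, which always holds for $\rho\ge e^{2B/\beta+L}$.

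We compare generators at each $(x,a)$ by one of two distances,
\[
d_g(p,p')=\frac{|\mu_p-\mu_{p'}|}{2B},\qquad d_H(p,p')=\Big(\int(\sqrt p-\sqrt{p'})^2\Big)^{1/2}.
\]
Total variation lies between them, so $d_g\le d_H$. For $d\in\{d_g,d_H\}$, set
\begin{equation}\label{eq:eps}
\epsilon(\nu)=\min_{\theta\in\Theta}\|d(p_\theta,p_0)\|_\nu^2,\qquad \be=\sup_{\nu\in\Pi_\rho}\epsilon(\nu),\qquad v_n=\frac{\rho\log N}{n}.
\end{equation}
A subscript $g$ or $H$ indicates the distance. The generator in \eqref{eq:eps} is chosen \emph{after} the target law, so $\be$ is the error left by ideal retargeting. Theorem 4 of \citet{kim} likewise assumes a uniform bound on this error over the laws it compares. Exchanging the supremum and the minimum can increase $\be$ by a factor $\rho-1$ (Section~\ref{sec:hard}). Our algorithms do not use the value of $\be$.

\paragraph{Approach.} We retarget at a set of laws. An \emph{envelope} is a function $U(a\mid x)\le\rho q(a\mid x)$ with $U/q$ bounded away from zero and $\int U\,da\ge1$ for all $x$. It has \emph{volume at most $M$} if $\int U\,da\le M$ for all $x$. Write
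\[
\Pi(U)=\{\nu:\nu\le U\},\qquad\|f\|_U=\sup_{\nu\in\Pi(U)}\|f\|_\nu.
\]
The tilt of a bounded function $\hat\mu$ \emph{capped at $U$} is
\begin{equation}\label{eq:tilt}
\hat\pi=\min\{U,\ z(x)\,q\,e^{\hat\mu/\beta}\},
\end{equation}
where $z(x)$ is the smallest number that makes $\hat\pi(\cdot\mid x)$ a density.

Algorithm~\ref{alg:po} fits a generator for a whole envelope, tilts, and halves its bound on the logarithm of the volume. Theorem~\ref{thm:gen} controls the fit, and Theorem~\ref{thm:tilt} controls the tilting and shrinking. Theorem~\ref{thm:main} combines them. All proofs are in Appendix~\ref{sec:proofs}.

\begin{algorithm}[ht]
\caption{Committee-PO: policy learning with retargeted committees.}\label{alg:po}
\begin{algorithmic}[1]
\Require Cap $\rho$; temperature $\beta$; $n\ge4K$ clusters, where $K=1+\lceil\log_2\log\rho\rceil$
\State Form disjoint folds $D_1,\dots,D_K$ of sizes $n_k=\lfloor\frac n4(k^{-2}+(kK)^{-1/2})\rfloor$
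\State $U_K\gets\rho q$
\For{$k=K,\dots,1$}
\State $\hat p_k\gets\mathrm{Committee}(D_k;U_k,d_g)$ \Comment{equation \eqref{eq:select}}
\State $\hat\pi_k\gets$ tilt of $\mu_{\hat p_k}$ capped at $U_k$ \Comment{equation \eqref{eq:tilt}}
\State If $k\ge2$, set $U_{k-1}\gets\min\{U_k,\exp(2^{k-2})\,\hat\pi_k\}$ \Comment{retarget}
\EndFor
\State \Return $\hat\pi_1$
\end{algorithmic}
\end{algorithm}

\subsection*{Step 1. Counterfactual Generation: Committees}
The routine $\mathrm{Committee}(D;U,d)$ has three components. In this subsection $n=|D|$.

\textbf{1. Voting.} A \emph{committee of order $j$} is a tuple of $2j-1$ members of $\Theta$, with repetition allowed. At each $(x,a)$, give every member the radius of the smallest $d$-ball around it that contains $j$ members. The committee samples from the first member with the smallest radius. A committee is therefore itself a generator. Let $\mathcal C$ be the set of committees of order at most $\lceil\log\rho\rceil$.

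\textbf{2. Retargeting at disagreement.} For $p,p'\in\mathcal C$, let $\nu_{pp'}=\nu_{p'p}$ maximize $\|d(p,p')\|_\nu$ over $\Pi(U)$. At each $x$, this law fills $U$ in decreasing order of $d(p,p')$ until it has mass one, splitting ties proportionally. It does not depend on the law of $X$. Define
\[
T(p,p')=\frac1n\sum_{i=1}^n\frac{\nu_{pp'}(A_i\mid X_i)}{q(A_i\mid X_i)}\,\phi(p,p';Y_i),
\]
where the generators are evaluated at $(X_i,A_i)$ and the score $\phi$ matches the distance:
\[
\phi_g=\frac{(\mu_p-g(y))^2-(\mu_{p'}-g(y))^2}{8B^2},\qquad
\phi_H=\frac{\sqrt{p'(y)}-\sqrt{p(y)}}{\sqrt{p'(y)}+\sqrt{p(y)}}\quad(0/0=0).
\]

\textbf{3. Selection.} Let $\pen(p)=27jv_n$ for a committee of order $j$. The routine returns
\begin{equation}\label{eq:select}
\hat p\in\arg\min_{p\in\mathcal C}\crit(p),\qquad\crit(p)=\pen(p)+\max_{p'\in\mathcal C}\{T(p,p')-\pen(p')\}.
\end{equation}

\begin{theorem}[Risk under all target laws]\label{thm:gen}
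Let $d\in\{d_g,d_H\}$, and let $U$ be a fixed envelope of volume at most $M$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\nu\in\Pi(U)}\|d(\hat p,p_0)\|_\nu^2\le Ce^{2L}\min_{j\in\{1,2,\dots\}}\Big\{\underbrace{M^{1/j}\,\be}_{\text{approximation}}+\underbrace{\rho\,\frac{j\log N+\log(1/\delta)}{n}}_{\text{estimation}}\Big\}.
\]
\end{theorem}

For $U=\rho q$, the rate is $\mathcal R_n(\be)$, where
\[
\mathcal R_n(\epsilon)=\min_{j\ge1}\{\rho^{1/j}\epsilon+jv_n\}.
\]
Order $j=1$ gives the usual change-of-measure bound $\rho\be+v_n$. Three members reduce the amplification to $\sqrt\rho$, and $O(\log\rho)$ members remove it. The logger needs to be known only up to a constant factor. Since the bound covers laws that depend on $\hat p$, it applies directly to unregularized decisions.

\begin{corollary}[Value of the greedy policy]\label{cor:value}
Take $U=\rho q$ and $d=d_g$. Let $\hat\pi$ maximize $\int\pi\mu_{\hat p}\,da$ over $\Pi_\rho$ at every $x$. On the event of Theorem~\ref{thm:gen},
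\[
\sup_{\pi\in\Pi_\rho}V(\pi)-V(\hat\pi)\le4B\|d_g(\hat p,p_0)\|_U\le CBe^L\sqrt{\mathcal R_n(\be_g)+\rho\log(1/\delta)/n}.
\]
\end{corollary}
Indeed, $V(\pi)-V(\hat\pi)\le\E_X\int(\pi-\hat\pi)(\mu_0-\mu_{\hat p})\,da\le2\|\mu_0-\mu_{\hat p}\|_U$.

\subsection*{Steps 2--3. Tilting and Retargeting the Envelope}
Under regularization we can improve on the rate $\mathcal R_n$, because laws far from the current policy need only a coarse fit. Part (i) below is a standard strong-concavity bound. Part (ii) quantifies how coarse the fit may be.

\begin{theorem}[Regret from tilting and shrinking]\label{thm:tilt}
Let $\hat\pi$ be the tilt of a bounded $\hat\mu$ capped at an envelope $U$, and let $\Delta=\mu_0-\hat\mu-\beta\log(q/\pi_b)$. For every $\pi\in\Pi(U)$:
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Tilting.} $J_\beta(\pi)-J_\beta(\hat\pi)\le\|\Delta\|_U^2/\beta$.
\item \emph{Shrinking.} For each $s>0$, some policy $\pi'\le\min\{U,e^s\hat\pi\}$ satisfies
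$J_\beta(\pi)-J_\beta(\pi')\le\|\Delta\|_U^2/(\beta s)$.
\end{enumerate}
\end{theorem}

An envelope of volume $e^{2s}$ calls for a committee of up to $O(s)$ members. The factor $1/s$ in (ii) offsets the cost of selecting them. This gives our main result.

\begin{theorem}[Regret of Committee-PO]\label{thm:main}
Let $\bar{\mathcal P}=\sup_{\nu\in\Pi_\rho}\|\log(q/\pi_b)\|^2_\nu$. For every $\beta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:po} satisfies
\[
\sup_{\pi\in\Pi_\rho}J_\beta(\pi)-J_\beta(\hat\pi_1)\le\frac{Ce^{2L}B^2}{\beta}\Big[\be_g+\rho\,\frac{\Gamma\log N+\log(1/\delta)}{n}\Big]+8\beta\bar{\mathcal P}.
\]
Here
\[
\Gamma=1+\frac{K^2}{K+\ell}\le2+\lceil\log_2\log\rho\rceil,\qquad\ell=\max\{0,\log(v_n/\be_g)\},
\]
and $\Gamma=1$ if $\be_g=0$. If $\pi^*_\beta\le\rho q$, the left side equals $\Reg_\beta(\hat\pi_1)$.
\end{theorem}

\paragraph{Comparison with ADIGen-PO.} Consider a known logger and the most conservative cap, $\rho=e^{2B/\beta}$. Every mixture $\pi_\lambda$ of the logger and a tilt is at least $e^{-2B/\beta}\pi_b$. Hence $\be_g\le e^{4B/\beta}\epsilon_g(\pi_\lambda)$, and also $\rho\Gamma\lesssim e^{4B/\beta}$. Our bound is then at most a constant times
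\[
\frac{B^2e^{4B/\beta}}{\beta}\Big[\epsilon_g(\pi_\lambda)+\frac{\log(N/\delta)}n\Big].
\]
This is the form that \eqref{eq:kim} takes for a finite class in its most favorable case, with exact nuisances and with transfer factor and weight cost equal to one. When the errors $\epsilon_g(\nu)$ are comparable across target laws, our approximation term is smaller by the whole factor $C_M\|\hat\pi/\pi_\lambda\|_\infty$.

\begin{corollary}[Infinite classes]\label{cor:inf}
Let $(x,a)$ be Euclidean, and let $\{\mu_{p_\theta}/(2B):\theta\in\Theta\}$ be pointwise measurable. Suppose that for every finitely supported law $Q$, this class has an $\eta_n$-net in $L^2(Q)$ with at most $e^{n\eta_n^2}$ members, where $n\eta_n^2\ge1$. Form such a net from $n$ further draws of $(X,A)$, and run Algorithm~\ref{alg:po} on it. With probability at least $1-2\delta$,
\[
\sup_{\pi\in\Pi_\rho}J_\beta(\pi)-J_\beta(\hat\pi_1)\le\frac{Ce^{3L}B^2}{\beta}\Big[\be_g+K\rho\eta_n^2+\frac{\rho\log(1/\delta)}n\Big]+8\beta\bar{\mathcal P},
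\]
where $\be_g$ is defined with an infimum over the full class.
\end{corollary}

\paragraph{Optimality.} In the lower bounds, $Y\in\{-1,1\}$, $g(y)=y$, $B=1$ and $q=\pi_b$. A \emph{design} consists of finite covariate and intervention sets, the law of $X$, the logger, and the generator class. The learner knows the design, and only $p_0$ is unknown. We impose the stronger approximation condition, on $\be_H$, and use the weaker loss, $d_g$. The conclusions therefore hold for both distances.

\begin{theorem}[Minimax rates]\label{thm:lower}
Let $\rho\ge16$, $N\ge\rho^2$, $n\ge1$ and $\epsilon\ge0$. For each statement below, there is a design with at most $N$ generators on which every learner satisfies it for some $p_0$ with $\be_H\le\epsilon$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Generation.} $\E\sup_{\nu\in\Pi_\rho}\|d_g(\hat p,p_0)\|_\nu^2\ge c\min\{1,\mathcal R_n(\epsilon)\}$.
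\item \textbf{Value.} $\E[\sup_{\pi\in\Pi_\rho}V(\pi)-V(\hat\pi)]\ge c\min\{1,\mathcal R_n(\epsilon)\}^{1/2}$.
\item \textbf{Regret.} If $\beta\log\rho\le1$, then $\pi_\beta^*\in\Pi_\rho$ and
$\E\,\Reg_\beta(\hat\pi)\ge c\min\{\beta,(\epsilon+v_n)/\beta\}$.
\end{enumerate}
\end{theorem}

Our algorithms do not depend on $\delta$, so their tail bounds integrate to bounds in expectation. Theorem~\ref{thm:gen} with $U=\rho q$ and Corollary~\ref{cor:value} are thus minimax up to constants. Theorem~\ref{thm:main} is minimax up to $\Gamma$ when $\epsilon+v_n\le\beta^2\le(\log\rho)^{-2}$. The $v_n$ term in (iii) is essentially the lower bound of \citet{zhao25}, and we include it for completeness.

These rates separate generating from deciding. Take $\epsilon=v_n$ and $n$ large. Every generator then has worst-case squared error at least of order $v_n\log\rho/\log\log\rho$, whereas Committee-PO attains $\beta\Reg_\beta\lesssim v_n\log\log\rho$.

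\section{Hard Instances for Retargeting at One Law}\label{sec:hard}
Theorem~\ref{thm:main} combines several generators, and it measures approximation over all capped laws. Neither feature can be dropped.

\begin{theorem}[Limits of one generator and of mixtures]\label{thm:single}
Let $\rho\ge3$ be an integer, let $\gamma=8\beta\log\rho\le1$, and let $0<\epsilon\le\gamma^2/\rho$. In both parts, $\pi^*_\beta\in\Pi_\rho$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{One generator.} There is an instance with $\be_H\le\epsilon$ on which every policy $\pi\propto\pi_b\exp(\mu_{p_\theta}/\beta')$, with $\theta\in\Theta$ and $\beta'>0$, has
\[
\Reg_\beta(\pi)\ge\frac{\rho}{32\log\rho}\cdot\frac\epsilon\beta.
\]
\item \textbf{Mixtures.} For each $n$, there is a design on which every learner has at least this expected regret for some $p_0$ satisfying
$\sup_{\lambda\in[0,1]}\epsilon_H(\lambda\pi_\beta^*+(1-\lambda)\pi_b)\le\epsilon$.
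\end{enumerate}
\end{theorem}

In (i), one of $\rho$ interventions is effective. Each generator predicts its effect correctly, but also predicts a spurious effect at one other intervention. Any target law gives little mass to some generator's mistake, while the tilt toward a generator always finds that generator's mistake. A vote among three distinct generators is exactly correct.

Part (i) covers the policy in \eqref{eq:kim} for every sample size, training loss, mixing weight and number of retargeting rounds. On the same instance, Committee-PO has regret $O(\epsilon/\beta)$ for large $n$.

\section{Conclusion}
If each capped target law has its own accurate generator, then a committee is accurate under all of them, and retargeting the committee gives regret in which overlap does not amplify the approximation error. We determined the minimax rates for generation and for unregularized value. Whether the factor $\Gamma$ in the regularized regret can be removed remains open. The guarantees are statistical: selection searches over $N^{O(\log\rho)}$ committees and uses exact generator means or densities. The cap $\rho$ is an input, and we have not studied deployment in new environments.

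\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Setup}
We condition on $q$ throughout, and integrals over $a$ run over $\{q>0\}$. The map $\|\cdot\|_U$ is a supremum of seminorms, so it obeys the triangle inequality. Both scores are antisymmetric in $(p,p')$, and hence so is $T$.

\begin{lemma}\label{lem:score}
Fix $(x,a)$ and let $Y\sim p_0(\cdot\mid x,a)$. For either distance, $\phi=\phi(p,p';Y)$ satisfies $|\phi|\le1$ and
\[
\E\phi\le d^2(p,p_0)-\tfrac14d^2(p,p'),\qquad\E\phi^2\le2d^2(p,p_0)+2d^2(p,p').
\]
\end{lemma}
\begin{proof}
\emph{Utility score.} We have $\E\phi=\frac12[d^2(p,p_0)-d^2(p',p_0)]$ and $d^2(p',p_0)\ge\frac12d^2(p,p')-d^2(p,p_0)$. Factoring the difference of squares gives $|\phi|\le d(p,p')\le1$.

\emph{Hellinger score.} Clearly $|\phi|\le1$. Put $u=\sqrt p$, $u'=\sqrt{p'}$, $r=\sqrt{p_0}$ and $w=(u+u')/2$. Then $\phi w=(u'-u)/2$ and $\int\phi w^2=0$. Expanding $r^2$ around $w$, with $L^2$ norms in $y$,
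\begin{align*}
\E\phi&=\int\phi(r-w)^2+\int(u'-u)(r-w)\\
&\le\|r-w\|^2+\tfrac12\big(\|r-u\|^2-\|r-u'\|^2\big)=\|r-u\|^2-\tfrac14\|u-u'\|^2,
\end{align*}
where the last step is the parallelogram law. Finally, $r^2\le2(r-u)^2+2u^2$ and $|\phi|u\le|u-u'|$ give the second-moment bound.
\end{proof}

\subsection{Committee Approximation Bound}
\begin{lemma}\label{lem:approx}
If $U$ has volume at most $M$, then for every $j\ge1$ some committee $p^\circ$ of order $j$ satisfies $\|d(p^\circ,p_0)\|_U^2\le72M^{1/j}\be$.
\end{lemma}
\begin{proof}
\emph{Step 1: A distribution over generators.} The vectors $(\|d(p_\theta,p_0)\|_\nu^2)_{\theta\in\Theta}$, for $\nu\in\Pi_\rho$, form a bounded convex subset of $\mathbb R^\Theta$. Apply the minimax theorem to its closure and the simplex. This gives a law $Q$ on $\Theta$ such that $\sigma^2(x,a)=\sum_\theta Q_\theta\,d^2(p_\theta,p_0)(x,a)$ satisfies $\|\sigma\|_\nu^2\le\be$ for all $\nu\in\Pi_\rho$. Since $U/\int U\,da\in\Pi(U)\subseteq\Pi_\rho$,
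\begin{equation}\label{eq:sigma}
\|\sigma\|_U^2\le\be,\qquad\E_X\int U\sigma^2\,da\le M\be.
\end{equation}

\emph{Step 2: The vote.} Draw $2j-1$ members independently from $Q$. At a fixed $(x,a)$, let $R$ be the $j$-th smallest of their distances to $p_0$, and call a member \emph{good} if it is within $R$ of $p_0$. Each good member has $j$ members within distance $2R$, so the selected member does too. Two subsets of size $j$ must intersect, so the selected member is within $2R$ of a good member. It is therefore within $3R$ of $p_0$.

\emph{Step 3: The tail of $R$.} Write $\E_Q$ for expectation over the draws. If $j=1$, then $\E_Q\|R\|_U^2\le\E_X\int U\sigma^2\,da\le M\be$.

Let $j\ge2$. The event $R^2>z\sigma^2$ requires $j$ members whose squared distance exceeds $z\sigma^2$. By Markov's inequality and independence, it has probability at most $\binom{2j-1}{j}z^{-j}\le(4/z)^j$. With $z_0=4M^{1/j}$,
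\[
\E_Q(R^2-z_0\sigma^2)_+\le\sigma^2\int_{z_0}^\infty(4/z)^j\,dz\le\frac{z_0\sigma^2}{M}.
\]
Using $\nu\le U$ and then \eqref{eq:sigma},
\[
\E_Q\|R\|_U^2\le z_0\|\sigma\|_U^2+\E_X\int U\,\E_Q(R^2-z_0\sigma^2)_+\,da\le8M^{1/j}\be.
\]
In both cases some draw has $\|R\|_U^2\le8M^{1/j}\be$, and Step 2 finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\begin{proof}
We may assume $M\le\rho$. Since $M^{1/\lceil\log\rho\rceil}\le e$, restricting the minimum to $j\le\lceil\log\rho\rceil$ costs at most a factor $e$. Fix the minimizing $j$ in this range and the committee $p^\circ$ of Lemma~\ref{lem:approx}. Neither depends on the data.

\emph{Step 1: One comparison.} Fix $p\in\mathcal C$ and let $w=\nu_{p^\circ p}/q\le\rho$. With expectations under the logged law, define
\[
\mathsf a=\E[w\,d^2(p^\circ,p_0)]\le e^L\|d(p^\circ,p_0)\|_U^2,\qquad
\mathsf b=\E[w\,d^2(p^\circ,p)]\ge e^{-L}\|d(p^\circ,p)\|_U^2.
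\]
The bound on $\mathsf b$ holds because $\nu_{p^\circ p}$ attains the supremum. By Lemma~\ref{lem:score}, each summand of $T(p^\circ,p)$ is at most $\rho$, has mean at most $\mathsf a-\mathsf b/4$, and has second moment at most $2\rho(\mathsf a+\mathsf b)$. By Bernstein's inequality, with probability at least $1-e^{-u}$,
\[
T(p^\circ,p)\le\mathsf a-\frac{\mathsf b}4+2\sqrt{\frac{(\mathsf a+\mathsf b)\rho u}n}+\frac{\rho u}{3n}\le2\mathsf a-\frac{\mathsf b}8+\frac{9\rho u}n.
\]
The last step uses $2\sqrt{yz}\le y/8+8z$.

\emph{Step 2: All comparisons.} For $p$ of order $i$, take $u=3i\log N+\log(1/\delta)$. The failure probabilities sum to at most $\delta\sum_{i\ge1}N^{2i-1}N^{-3i}\le\delta$. Put $\xi=2e^L\|d(p^\circ,p_0)\|_U^2+9\rho\log(1/\delta)/n$. With probability at least $1-\delta$,
\begin{equation}\label{eq:all}
T(p^\circ,p)-\pen(p)\le\xi-\tfrac18e^{-L}\|d(p^\circ,p)\|_U^2\quad\text{for all }p\in\mathcal C.
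\end{equation}

\emph{Step 3: Conclusion.} By \eqref{eq:all}, $\crit(p^\circ)\le\pen(p^\circ)+\xi$. By antisymmetry and \eqref{eq:all} at $\hat p$,
\[
\crit(\hat p)\ge\pen(\hat p)-T(p^\circ,\hat p)-\pen(p^\circ)\ge\tfrac18e^{-L}\|d(p^\circ,\hat p)\|_U^2-\xi-\pen(p^\circ).
\]
Since $\crit(\hat p)\le\crit(p^\circ)$, we obtain $\|d(p^\circ,\hat p)\|_U^2\le16e^L(\xi+27jv_n)$. The triangle inequality and Lemma~\ref{lem:approx} give the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tilt}}
\begin{proof}
\emph{Preliminaries.} Fix $x$, and let $F(\pi)=\int\pi(\hat\mu+\Delta)-\beta\KL(\pi\|q)$, so that $J_\beta=\E_XF$. Put
\[
\psi=\hat\mu+\beta\log z(x)-\beta\log(\hat\pi/q),\qquad G=\int(\pi+\hat\pi)\Delta^2.
\]
By \eqref{eq:tilt}, $\psi\ge0$, and $\psi=0$ wherever $\hat\pi<U$. Also $\E_XG\le2\|\Delta\|_U^2$. For any density $\pi'$ with $\log(\pi'/\hat\pi)$ bounded, expanding the divergences gives
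\begin{equation}\label{eq:expand}
F(\pi)-F(\pi')=\int(\pi-\pi')\Big(\Delta+\psi-\beta\log\frac{\pi'}{\hat\pi}\Big)-\beta\KL(\pi\|\pi').
\end{equation}

\emph{Part (i).} Take $\pi'=\hat\pi$. Wherever $\psi>0$ we have $\hat\pi=U\ge\pi$, so $\int(\pi-\hat\pi)\psi\le0$. Let $D=\int(\pi-\hat\pi)^2/(\pi+\hat\pi)$. Then $\KL(\pi\|\hat\pi)\ge\int(\sqrt\pi-\sqrt{\hat\pi})^2\ge D/2$. By Cauchy--Schwarz,
\[
F(\pi)-F(\hat\pi)\le\sqrt{DG}-\beta D/2\le G/(2\beta).
\]
Now average over $X$.

\emph{Part (ii).} Let $m=\int(\pi-e^s\hat\pi)_+$ and $\tau=\int(\hat\pi-\pi)_+=\int(\pi-\hat\pi)_+\ge m$. If $m=0$, take $\pi'=\pi$. Otherwise take
\[
\pi'=\min\{\pi,e^s\hat\pi\}+\frac m\tau(\hat\pi-\pi)_+.
\]
This is a density that lies pointwise between $\pi$ and $\hat\pi$, with $\frac m\tau\hat\pi\le\pi'\le e^s\hat\pi$. In particular $\pi'\le U$.

Wherever $\pi>\pi'$, we have $\pi'=e^s\hat\pi$ and $\hat\pi<U$, so $\psi-\beta\log(\pi'/\hat\pi)=-\beta s$. Wherever $\pi<\pi'$, we have $\pi'\le\hat\pi$, so $\psi-\beta\log(\pi'/\hat\pi)\ge0$. Moreover $\int|\pi-\pi'|=2m$ and $|\pi-\pi'|\le\pi+\hat\pi$. Hence \eqref{eq:expand} gives
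\[
F(\pi)-F(\pi')\le\int(\pi-\pi')\Delta-\beta sm\le\sqrt{2mG}-\beta sm\le\frac{G}{2\beta s}.
\]
Averaging over $X$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Preliminaries.} The folds fit in the sample, since $\sum_kk^{-2}\le2$ and $\sum_{k\le K}(kK)^{-1/2}\le2$. Because $n\ge4K$, rounding down loses at most a factor of two, so
\begin{equation}\label{eq:folds}
n/n_k\le8\min\{k^2,\sqrt{kK}\}.
\end{equation}
In \eqref{eq:tilt} we have $z(x)\ge e^{-B/\beta}$, so $U_{k-1}\ge\hat\pi_k\ge\min\{U_k,e^{-2B/\beta}q\}$. By induction, each $U_k$ is an envelope. It has volume at most $\exp(2^{k-1})$ and depends only on $D_{k+1},\dots,D_K$.

\emph{Decomposition.} Let $E_k=\|d_g(\hat p_k,p_0)\|_{U_k}^2$ and $\Delta_k=\mu_0-\mu_{\hat p_k}-\beta\log(q/\pi_b)$. Then $\|\Delta_k\|_{U_k}^2\le8B^2E_k+2\beta^2\bar{\mathcal P}$. Start from any $\pi\in\Pi_\rho=\Pi(U_K)$. For $k=K,\dots,2$, use Theorem~\ref{thm:tilt}(ii) with $s=2^{k-2}$ to replace the current policy by one in $\Pi(U_{k-1})$. Then apply Theorem~\ref{thm:tilt}(i) at $k=1$. Summing the losses,
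\begin{equation}\label{eq:sum}
J_\beta(\pi)-J_\beta(\hat\pi_1)\le\frac4\beta\sum_{k=1}^K2^{-k}\|\Delta_k\|_{U_k}^2\le\frac{32B^2}{\beta}\sum_{k=1}^K2^{-k}E_k+8\beta\bar{\mathcal P}.
\end{equation}
Apply Theorem~\ref{thm:gen} to $D_k$, conditionally on the earlier rounds, with failure probability $2^{-k}\delta$. Evaluate its bound at $j_k=\lceil2^k/(k+\ell)\rceil$, or at $j_k=1$ if $\be_g=0$. With probability at least $1-\delta$, for all $k$,
\[
E_k\le Ce^{2L}\Big[\underbrace{\exp(2^{k-1}/j_k)\,\be_g}_{\mathrm I_k}+\underbrace{\frac n{n_k}j_kv_n}_{\mathrm{II}_k}+\underbrace{\frac{\rho\log(2^k/\delta)}{n_k}}_{\mathrm{III}_k}\Big].
\]

\emph{Term I.} This term vanishes if $\be_g=0$. Otherwise $\mathrm I_k\le e^{(k+\ell)/2}\be_g\le e^{k/2}(\be_g+v_n)$. Since $\sqrt e<2$, we get $\sum_k2^{-k}\mathrm I_k\lesssim\be_g+v_n$.

\emph{Term II.} By \eqref{eq:folds} and $j_k\le1+2^k/(k+\ell)$,
\[
\sum_k2^{-k}\mathrm{II}_k\le8v_n\Big(\sum_k2^{-k}k^2+\sum_{k=1}^K\frac{\sqrt{kK}}{k+\ell}\Big)\lesssim\Gamma v_n,
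\]
because the last sum is at most $\min\{2K,K^2/\ell\}\le3K^2/(K+\ell)$.

\emph{Term III.} Using $n/n_k\le8k^2$ and $N\ge2$, we get $\sum_k2^{-k}\mathrm{III}_k\lesssim v_n+\rho\log(1/\delta)/n$. Substituting the three bounds into \eqref{eq:sum} proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inf}}
\begin{proof}
Theorem 11.2 of \citet{gyorfi} gives the following for a class $\mathcal F$ of functions bounded by one, with population and empirical $L^2$ norms $\|\cdot\|$ and $\|\cdot\|_n$:
\[
\pr\big(\exists f\in\mathcal F:\|f\|>2\|f\|_n+u\big)\le3\sup_Q\mathcal N\big(\tfrac{\sqrt2}{24}u,\mathcal F,L^2(Q)\big)\,e^{-nu^2/288}.
\]
Here $\mathcal N$ is the covering number and $Q$ is finitely supported. Apply this to $\mathcal F=\{(\mu_{p_\theta}-\mu_{p_{\theta'}})/(2B)\}$, whose covering number at radius $2\eta_n$ is at most $e^{2n\eta_n^2}$. Take $u^2=C(\eta_n^2+\log(1/\delta)/n)$ with $C$ large.

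With probability at least $1-\delta$, every $\theta$ then has a net member $\theta'$ with $\|d_g(p_\theta,p_{\theta'})\|_{\pi_b}\le2\eta_n+u$. Every $\nu\in\Pi_\rho$ is at most $\rho e^L\pi_b$. The approximation error \eqref{eq:eps} of the net is therefore at most $2\be_g+2\rho e^L(2\eta_n+u)^2$. Apply Theorem~\ref{thm:main} to the net, with $\log N=n\eta_n^2$ and $\Gamma\le K+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We identify a law on $\{-1,1\}$ with its mean. The $\chi^2$ divergence of mean $\pm\gamma$ from mean $0$ is $\gamma^2$. This bounds both the KL divergence and $d_H^2$.

\emph{Parts (i) and (ii): Construction.} We hide one effective intervention at each covariate value. As in \citet{massart}, locating a sparse signal in noise costs a logarithm. Universal hashing \citep{carter} lets a small class approximate every such signal.

Let $r=\lfloor\log_2\rho\rfloor\ge4$ and $m=2^r$. Interventions are elements of the field $\mathbb F_m$ and the logger is uniform, so $\Pi_\rho$ contains every policy. The covariate is uniform on $\{1,\dots,S\}$, and
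\[
\mu_0(x,a)=\gamma\one\{a=a_x^*\},\qquad a^*\in\mathbb F_m^S.
\]
Fix $t\in\{0,\dots,r\}$. For $u\in\mathbb F_m$, let $h_u(a)$ be the first $t$ coordinates of $ua$ in a fixed basis over $\mathbb F_2$. If $u$ is uniform and $a\ne a'$, then $u(a-a')$ is uniform, so $\pr(h_u(a)=h_u(a'))=2^{-t}$. The generators have means
\[
\mu_{u,b}(x,a)=\gamma\one\{h_u(a)=b_x\},\qquad u\in\mathbb F_m,\quad b\in(\mathbb F_2^t)^S.
\]
For $t\ge1$, take $S=\lfloor\log_2N/(2t)\rfloor$. Since $\log_2N\ge2r$, we have $S\ge\log_2N/(4t)$, and the class has at most $2^{r+tS}\le N$ members. For $t=0$ the class has one member, and we take $S=n$. Set
\[
\Lambda_0=\epsilon,\qquad\Lambda_t=\min\{2^t\epsilon,\ rv_n/t\}\quad(0<t<r),\qquad\Lambda_r=v_n,
\]
and $\gamma^2=\min\{1,\Lambda_t/32\}$.

\emph{Approximation.} Draw $u$ uniformly and set $b_x=h_u(a_x^*)$. This generator is correct at $a_x^*$, and it is wrong at any other intervention with probability $2^{-t}$. Averaging over $u$ shows that $\epsilon_H(\nu)\le2^{-t}\gamma^2\le\epsilon$ for every $\nu$ when $t<r$. When $t=r$, the choice $u=1$ gives $\be_H=0$.

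\emph{Information.} Let $a^*$ be uniform. Fix $x$ and condition on the other coordinates of $a^*$. Compare the law of the data with the law in which the effect at $x$ is deleted. The KL divergence is at most $n\gamma^2/(Sm)$, and this bounds the mutual information between $a_x^*$ and the data. For $t\ge1$,
\[
\frac{Sm\log m}{4n}\ge\frac{\log_2N}{4t}\cdot\frac\rho2\cdot\frac{r\log2}{4n}=\frac{rv_n}{32t}\ge\gamma^2.
\]
For $t=0$ the left side exceeds one. In all cases the information is at most $\frac14\log m$. By Fano's inequality, a draw from $\hat\pi(\cdot\mid x)$ equals $a_x^*$ with probability at most $\frac14+\frac{\log2}{\log m}\le\frac12$.

Every policy learner thus has average value loss at least $\gamma/2$. Now take $\hat\pi$ greedy for $\mu_{\hat p}$. The first inequality of Corollary~\ref{cor:value} holds for any $\hat p$, so by Jensen's inequality every generator has average risk at least $\gamma^2/64$.

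\emph{Choice of $t$.} Use the design that attains $\Lambda=\max_t\Lambda_t$. It remains to show $\mathcal R_n(\epsilon)\le6\Lambda$. Let $t'$ be the smallest integer in $\{1,\dots,r-1\}$ with $2^{t'}\epsilon>\Lambda$, or $t'=r$ if there is none. By minimality and $\Lambda_0\le\Lambda$, we have $2^{t'-1}\epsilon\le\Lambda$. From $\Lambda_{t'}\le\Lambda$ we get $rv_n/t'\le\Lambda$. Take $j=\lceil r/t'\rceil\le2r/t'$. Since $\rho\le2^{r+1}$, we have $\rho^{1/j}\le2^{t'+1}$, and so
\[
\mathcal R_n(\epsilon)\le2^{t'+1}\epsilon+2rv_n/t'\le6\Lambda.
\]

\emph{Part (iii).} Let $X$ be uniform on $S$ points, let $a\in\{0,1\}$, and let $\pi_b(1\mid x)=1/\rho$. Again $\Pi_\rho$ contains every policy. For $\omega\in\{-1,1\}^S$, set
\[
\mu_0(x,0)=-\beta\log(\rho-1),\qquad\mu_0(x,1)=\omega_x\gamma.
\]
If $v_n\ge\epsilon$, take $S=\lfloor\log_2N\rfloor$ and $\gamma^2=\min\{\beta^2,v_n/16\}$, and let the class contain all sign patterns. If $\epsilon>v_n$, take $S=n$ and $\gamma^2=\min\{\beta^2,\epsilon\}$, and use the single generator with $\omega$ replaced by zero. In both cases all means lie in $[-1,1]$, $\be_H\le\epsilon$, and $n\gamma^2/(\rho S)\le1/8$.

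By Pinsker's inequality, setting $\omega_x$ to zero moves the law of the data by at most $1/4$ in total variation. Flipping $\omega_x$ therefore moves it by at most $1/2$. For uniform $\omega$, every estimate of $\omega_x$ errs with probability at least $1/4$. Since $\gamma\le\beta$,
\[
\omega_x\big(\pi_\beta^*(1\mid x)-\tfrac12\big)=\tfrac12\tanh\frac{\gamma}{2\beta}\ge\frac\gamma{5\beta}.
\]
Estimating $\omega_x$ by the sign of $\hat\pi(1\mid x)-\frac12$ shows that $|\hat\pi(1\mid x)-\pi^*_\beta(1\mid x)|\ge\gamma/(5\beta)$ with probability at least $1/4$. Finally, $\Reg_\beta(\hat\pi)=\beta\,\E_X\KL(\hat\pi\|\pi_\beta^*)$. Pinsker's inequality gives average regret at least $\gamma^2/(50\beta)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
The logger is uniform on $\{1,\dots,\rho\}$. Some covariate values, of total probability $\kappa$, are \emph{active}. At the remaining value all true and generated means are zero, and the contribution to regret is nonnegative. At an active value, one intervention has true mean $\gamma$ and the others have mean zero. Choosing that intervention shows that the optimal regularized value there is at least $\gamma-\beta\log\rho=7\gamma/8$.

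\emph{Part (i).} Use one active value, with $\kappa=(\rho-1)\epsilon/\gamma^2$ and effective intervention $1$. At this value, generator $\theta\in\{2,\dots,\rho\}$ has mean $\gamma\one\{a\in\{1,\theta\}\}$. Every target law gives some $\theta$ mass at most $1/(\rho-1)$, so $\be_H\le\kappa\gamma^2/(\rho-1)=\epsilon$. In contrast, $\min_\theta\sup_\nu\|d_g(p_\theta,p_0)\|_\nu^2=\kappa\gamma^2/4=(\rho-1)\be_g$.

Any tilt toward $p_\theta$ gives equal mass to $1$ and $\theta$, so its regularized value at the active covariate is at most $\gamma/2$. Its regret is at least
\[
\frac{3\kappa\gamma}8\ge\frac{\rho\epsilon}{4\gamma}=\frac{\rho\epsilon}{32\beta\log\rho}.
\]

\emph{Part (ii).} Use $4n$ equally likely active values, with $\kappa=\rho\epsilon/\gamma^2$. Draw their effective interventions independently and uniformly from $\{1,2\}$. The class is one generator, with mean $\gamma\one\{a\in\{1,2\}\}$ at active values. At each active value it errs on a single intervention, to which both $\pi_b$ and $\pi_\beta^*$ give mass at most $1/\rho$. Its error under every mixture is therefore at most $\kappa\gamma^2/\rho=\epsilon$.

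A given active value is absent from the logs with probability at least $3/4$. Any learner therefore selects its effective intervention with average probability at most $\frac14+\frac34\cdot\frac12=\frac58$. The average regret is at least $\kappa\gamma/4=\rho\epsilon/(32\beta\log\rho)$.
\end{proof}

\end{document}
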